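# PRESCRIBING THE CONVERGENCE CURVE OF POLYAK'S GRADIENT METHOD FOR THE SPLIT CONVEX FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gibali, Ha, Thuong, Trang and Vinh proved that Polyak's gradient method with Tikhonov weights $\beta_k$ converges strongly to the minimum-norm solution of a consistent split convex feasibility problem. We ask which sequences $\{t_k\}$ are asymptotically equal to its relative error. For all admissible parameters, we give a necessary and sufficient condition within the class of sequences with $t_{k+1}/t_k\to1$, $\beta_k=o(t_k)$ and $t_k=O(\beta_k^\sigma)$ for some $\sigma>0$. The only obstruction is that the error cannot grow by more than $\beta_k$ in one step. If the first two restrictions hold with a logarithmic margin, then one fixed problem in the plane produces every possible curve, through a suitable choice of the starting point.

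**Keywords.** Split feasibility problem; Polyak step size; Tikhonov regularization; Convergence curve; Minimum-norm solution.

**2020 Mathematics Subject Classification.** 47J25, 90C25, 37N40.

## 1. INTRODUCTION

In 1994, Censor and Elfving [3] formulated the *Split Convex Feasibility Problem* (SCFP). Its data are nonempty closed convex subsets $C$ and $Q$ of real Hilbert spaces $H_1$ and $H_2$ and a bounded linear operator $A:H_1\to H_2$. One seeks a point of
$$\Omega:=\{x\in C\mid Ax\in Q\}.$$
Byrne's CQ algorithm [2] and its strongly convergent regularization by Xu [14] use step sizes that depend on $\|A\|$. López et al. [10] avoided this dependence with a step size of Polyak's type [13]. Gibali et al. [6] applied such a step to
$$f(x):=\tfrac12\operatorname{dist}(x,C)^2+\tfrac12\operatorname{dist}(Ax,Q)^2$$
and proposed the iteration
$$x^{k+1}=(1-\beta_k)x^k-\lambda_k\nabla f(x^k),\qquad \lambda_k=\rho_k\frac{f(x^k)}{\|\nabla f(x^k)\|^2},\tag{1.1}$$
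which stops if $\nabla f(x^k)=0$. We call the positive parameters *admissible* if
$$\beta_k<1,\quad \beta_k\to0,\quad \sum_k\beta_k=\infty,\quad \inf_k\rho_k\Big(4-\frac{\rho_k}{1-\beta_k}\Big)>0.\tag{1.2}$$
By [6, Theorem 3.1], if $\Omega\ne\emptyset$ and (1.2) holds, then every infinite sequence generated by (1.1) converges strongly to $z:=P_\Omega0$. For $z\neq0$, this says that the relative error
$$e_k:=\|x^k-z\|/\|z\|$$
tends to zero.

One would like to know more, at least for each fixed problem. Suppose that Polyak's step is replaced by predetermined steps $0\le\lambda_k\le2(1-\beta_k)/(1+\|A\|^2)$. The $k$-th update is then a contraction with factor $1-\beta_k$. For $\beta_k=1/(k+3)$, any two runs are within $O(1/k)$ of each other, so the problem and the parameters determine the convergence curve up to $O(1/k)$. This leads to the following question.

*Which convergence curves can (1.1) produce, and does the problem determine the curve?*

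Earlier work mainly provides one-sided bounds. Alternating projections can converge arbitrarily slowly [1, 5]. Dinis and Pinto [4] obtained quantitative convergence results for Tikhonov-regularized iterations of a nonexpansive mapping. For Polyak's step without regularization, He et al. [8] proved that the $O(1/k)$ best-iterate bound on function values is tight, using planar quadratics that depend on the horizon. They also analyzed the instability of these worst-case orbits. Orabona and D'Orazio [12] found instability and cycles for generalized Polyak steps. Our question is modeled on the theorem of Greenbaum, Pták and Strakoš [7] that GMRES can have any nonincreasing convergence curve. We know of no result of that kind for Polyak's step or for CQ algorithms.

We answer the question for positive sequences with $t_{k+1}/t_k\to1$, $\beta_k=o(t_k)$ and $t_k=O(\beta_k^\sigma)$ for some $\sigma>0$. Theorem 3.1 states that $e_k/t_k\to1$ for some run of (1.1) on some problem if and only if
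$$\frac1{t_k}\min_{0\le j\le k}\Big(t_j+\sum_{i=j}^{k-1}\beta_i\Big)\longrightarrow1.\tag{1.3}$$
Necessity follows from an elementary estimate in [6]. Hence, within this class and up to asymptotic equality, nothing can be added to what that estimate says about the error. Theorem 3.2 shows that, under slightly stronger restrictions, a single problem with $H_1=\mathbb R^2$ produces all these curves. This problem does not depend on the parameters. For $\beta_k=1/(k+3)$, it exhibits every rate $k^{-\alpha}$ with $0<\alpha<1$, and also errors that oscillate forever between $k^{-1+\varepsilon}$ and $k^{-\varepsilon}$. The starting points are specially chosen, and we make no claim about typical ones.

Section 2 contains the necessary condition and the convex sets that we use. Section 3 gives the construction and the main theorems, and Section 4 gives explicit examples.

## 2. PRELIMINARIES

The parameters are always admissible. For positive quantities, $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that $a/b$ lies between two positive constants. A positive sequence $\{t_k\}$ is *attained* on a consistent SCFP with $z\ne0$ if there is a starting point from which (1.1) never stops and $e_k\sim t_k$.

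The variational characterization of the metric projection gives, as in the proof of [6, Lemma 3.2],
$$2f(x)\le\langle\nabla f(x),x-z\rangle\le\|\nabla f(x)\|\,\|x-z\|.\tag{2.1}$$
In particular, $\nabla f$ vanishes only on $\Omega$. The next estimate is implicit in the proof of [6, Lemma 3.4].

**Lemma 2.1.** *On a consistent SCFP with $z\neq0$, every step of (1.1) satisfies $|e_{k+1}-\beta_k|\le(1-\beta_k)e_k$.*

*Proof.* Put $y=x^k-\frac{\lambda_k}{1-\beta_k}\nabla f(x^k)$. By (2.1) and (1.2),
$$\|y-z\|^2\le\|x^k-z\|^2-\frac{\lambda_k}{1-\beta_k}\Big(4-\frac{\rho_k}{1-\beta_k}\Big)f(x^k)\le\|x^k-z\|^2.$$
Now apply the triangle inequality to $x^{k+1}-z=(1-\beta_k)(y-z)-\beta_kz$. □

For a positive null sequence $\{t_k\}$, write
$$\hat t_k:=\min_{0\le j\le k}\Big(t_j+\sum_{i=j}^{k-1}\beta_i\Big),\qquad \Delta_k:=\beta_k+|t_{k+1}-t_k|.$$
Thus (1.3) says that $\hat t_k\sim t_k$.

**Lemma 2.2.** *Let $\{t_k\}$ be a positive null sequence.*

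(1) *We have $-\Delta_k\le\hat t_{k+1}-\hat t_k\le\beta_k$.*

(2) *If $s_k\sim t_k$ and $s_{k+1}-s_k\le(1+o(1))\beta_k$, then $\hat t_k\sim t_k$.*

*Proof.* Part (1) follows from $\hat t_{k+1}=\min\{t_{k+1},\hat t_k+\beta_k\}$ and $\hat t_k\le t_k$.

For (2), let $\varepsilon>0$. Choose $J$ such that $s_j\le(1+\varepsilon)t_j$ and $s_{j+1}-s_j\le(1+\varepsilon)\beta_j$ for $j\ge J$. Since $\sum\beta_i=\infty$, for large $k$ the minimum defining $\hat t_k$ is reached at some $j\ge J$. Hence $s_k\le(1+\varepsilon)\hat t_k\le(1+\varepsilon)t_k$. □

As is usual in examples of slow convergence, we use a convex set that has very flat contact with a line. A *gauge* is a $C^1$ function $\delta:(0,\infty)\to(0,\infty)$ such that
$$0\le\delta'\le1,\qquad \delta(s)=o(s)\ \text{ as }s\to0,\qquad \delta(s)=s-\sqrt s\ \text{ for }s\ge4.$$
A positive $C^1$ function with the first two properties near $0$ agrees with some gauge near $0$. Given a gauge, put
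$$\varphi(s):=\frac12\exp\Big(\int_4^s\frac{dr}{\delta(r)}\Big)\quad(s>0),\qquad \varphi(s):=0\quad(s\le0).$$
On $(0,\infty)$ we have
$$\varphi/\varphi'=\delta,\qquad 0\le\varphi\varphi''=(1-\delta')\varphi'^2\le\varphi'^2.\tag{2.2}$$
Since $\delta(s)=o(s)$,
$$\varphi(s)=o(s^m)\quad\text{as }s\to0^+,\ \text{ for every }m.\tag{2.3}$$
Consequently $\varphi$ is convex and $C^1$ on $\mathbb R$, with $\varphi'(0)=0$. For $s\ge4$ we have $\varphi(s)=\frac12(\sqrt s-1)^2$, so $0\le\varphi'<\frac12$ everywhere.

**Lemma 2.3.** *There is a nonempty closed convex set $K\subset\mathbb R^2$ with $\operatorname{dist}((s,0),K)=\varphi(s)$ for all $s\in\mathbb R$.*

*Proof.* Let $\vartheta=\arcsin\varphi'$ and $\nu=(\sin\vartheta,\cos\vartheta)$, and define
$$K:=\{q\in\mathbb R^2\mid\langle\nu(r),q\rangle\le r\varphi'(r)-\varphi(r)\ \text{ for all }r\in\mathbb R\}.$$
The constraint with $r=s$ gives $\operatorname{dist}((s,0),K)\ge\varphi(s)$. It remains to show that $(s,0)-\varphi(s)\nu(s)\in K$, that is, for each fixed $r$,
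$$G(s):=\varphi(s)\cos(\vartheta(s)-\vartheta(r))-\varphi(r)-(s-r)\varphi'(r)\ge0.$$
The function $G$ is continuous, $G(r)=0$, and for $s\ne0$,
$$G'(s)=\frac{1-\varphi'(s)^2-\varphi(s)\varphi''(s)}{\cos\vartheta(s)}\,\sin(\vartheta(s)-\vartheta(r)).$$
The fraction is positive by (2.2), and $\vartheta$ is nondecreasing with values in $[0,\pi/6)$. Hence $G$ has its minimum at $r$. □

## 3. THE CONSTRUCTION AND ITS ANALYSIS

The main theorems concern the following class of curves.

**Condition 3.1.** The sequence $\{t_k\}$ is positive, $t_{k+1}/t_k\to1$, $\beta_k=o(t_k)$, and $t_k=O(\beta_k^\sigma)$ for some $\sigma>0$.

The construction itself works under a condition that relates the curve to a gauge.

**Condition 3.2.** The sequence $\{t_k\}$ is positive and tends to zero, $t_{k+1}\le t_k+\beta_k$ for all large $k$, and
$$\Delta_k=o\big(\delta(t_k/3)\big),\qquad \varphi(3t_k)=o(\beta_kt_k).$$

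**Problem $\mathcal P_\delta$.** Let $\delta$ be a gauge and let $K$ be the set in Lemma 2.3. In $H_1=\mathbb R^2$, put
$$z=(-1,0),\quad c=(-1,-1),\quad a_1=(1,-1),\quad a_2=(-1,0),\quad a_3=(-1,2).$$
With $H_2=(\mathbb R^2)^3$, define
$$C=\{x\mid\|x-c\|\le1\},\qquad Ax=\big((\langle a_i,x\rangle,0)\big)_{i=1}^3,\qquad Q=Az+K\times K\times K.$$

For this problem,
$$f(x)=\tfrac12\operatorname{dist}(x,C)^2+\tfrac12\sum_{i=1}^3\varphi(s_i)^2,\qquad s_i:=\langle a_i,x-z\rangle.$$
The vectors $a_i$ span the plane and $2a_1+a_2+a_3=0$, so $\max_is_i\asymp\|x-z\|$. Since $z\in C$, we obtain $\Omega=\{z\}$ and $e_k=\|x^k-z\|$.

Let $T_k$ be the map $x^k\mapsto x^{k+1}$ in (1.1), extended by $T_k(z)=(1-\beta_k)z$. By (2.1), it is continuous on $\mathbb R^2$. For $x\ne z$, write $g=\nabla f(x)/\|\nabla f(x)\|$. Our first lemma allows the construction of an orbit to begin at a late index.

**Lemma 3.1.** *Every $T_k$ maps $\mathbb R^2$ onto $\mathbb R^2$.*

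*Proof.* Fix $k$ and $y\in\mathbb R^2$, and let $R=\|x-z\|\to\infty$. Then $f(x)\asymp R^2$. By (2.1) and the Lipschitz continuity of $\nabla f$, also $\|\nabla f(x)\|\asymp R$. Consider
$$b(x):=\langle\nabla f(x),x-z\rangle-2f(x)=\langle x-P_Cx,P_Cx-z\rangle+\sum_i\varphi(s_i)\big(s_i\varphi'(s_i)-\varphi(s_i)\big).$$
All terms on the right are nonnegative, and the first is at most $2R$. The $i$-th summand equals $\frac14(\sqrt{s_i}-1)^3$ if $s_i\ge4$, and is bounded otherwise. Thus $b(x)\asymp R^{3/2}$. Moreover,
$$\langle T_k(x)-y,g\rangle=\frac{\big(2(1-\beta_k)-\rho_k\big)f(x)+(1-\beta_k)b(x)}{\|\nabla f(x)\|}+O(1).$$
On a large circle about $z$, this is everywhere positive if $\rho_k\le2(1-\beta_k)$, and everywhere negative otherwise.

On that circle, $T_k-y$ is therefore homotopic to $g$ or to $-g$ through nonvanishing vector fields. By (2.1), $g$ is homotopic in the same sense to $x-z$. So $T_k-y$ has winding number one, and it vanishes somewhere inside the circle. □

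From now until the end of Lemma 3.3, assume Condition 3.2. We use polar coordinates about $c$:
$$x=c+(1+v)n,\qquad n=(\sin\theta,\cos\theta),\qquad u=(\cos\theta,-\sin\theta).$$
The solution $z$ has $v=\theta=0$. Put
$$w_k:=\varphi(2t_k),\qquad B_k:=\{x\mid 0\le v\le w_k,\ |\theta-t_k|\le t_k/2\}.$$
All asymptotic relations below hold as $k\to\infty$, uniformly over the indicated points of $B_k$. Condition 3.2 gives
$$\Delta_k=o(t_k),\qquad w_k+w_{k+1}=o(\beta_kt_k).\tag{3.1}$$
On $B_k$ we thus have $x-z=\theta\,((1,0)+o(1))$. Hence $s_2,s_3<0$ for large $k$, and $s:=s_1$ satisfies
$$s\sim\theta\sim\|x-z\|,\qquad \varphi(s)\le w_k,\qquad \Delta_k=o(\delta(s)),\qquad \delta(s)=o(t_k).\tag{3.2}$$
We denote the coordinates of $T_k(x)$ by $v^+$ and $\theta^+$.

A *$k$-crossing* is a compact regular $C^1$ arc in the annulus $0\le v\le w_k$ that joins its two boundary circles and whose tangent vectors lie in the cone
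$$\mathcal V:=\{\xi\in\mathbb R^2\mid|\xi_1|\le|\xi_2|\}.$$
Along a $k$-crossing in $B_k$ with $k$ large, we have $dv\ne0$ and $|d\theta|\le2|dv|$. So $\theta$ varies by at most $2w_k$ on it.

The next lemma is the main step. An iterate can remain in the thin annulus in two ways. Either the gradient is almost tangent to the circle, and Polyak's step moves toward $z$. Or it is almost normal, and the step only cancels the normal part of the Tikhonov term, whose tangential part moves the iterate away from $z$. The use of crossing arcs and an invariant cone is borrowed from the theory of Smale's horseshoe; see [11].

**Lemma 3.2.** *Assume Condition 3.2. For all large $k$, every $k$-crossing $\Gamma\subset B_k$ has subarcs $\Gamma_-$ and $\Gamma_+$ whose images under $T_k$ are $(k+1)$-crossings, and such that, uniformly in $\Gamma$,*
$$\theta-\theta^+\asymp\delta(s)\ \text{ on }\Gamma_-,\qquad\quad \theta^+-\theta\sim\beta_k\ \text{ on }\Gamma_+.\tag{3.3}$$

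*Proof.* We drop the index of $\beta_k$ and $\rho_k$, and evaluate $\varphi,\varphi',\delta$ at $s$. Note that $\rho\asymp1$ by (1.2).

*Step 1: one iteration.* On $B_k$ we have $f=\frac12(v^2+\varphi^2)$ and $\nabla f=vn+\varphi\varphi'a_1$. Put
$$\lambda=\frac{\rho f}{\|\nabla f\|^2},\qquad p=\frac v{\varphi\varphi'},\qquad D=\lambda\varphi\varphi'=\frac{\rho\,\delta}2\cdot\frac{1+p^2\varphi'^2}{\|pn+a_1\|^2}.$$
Then $\lambda\nabla f=D(pn+a_1)$ and $pD=\lambda v$. Since $n\to(0,1)$, we have $\|pn+a_1\|^2\asymp1+p^2$. Therefore
$$D=O(\delta),\qquad \frac{\delta}{1+p^2}=O(D),\qquad v=O(\|\nabla f\|).\tag{3.4}$$

Write $T_k(x)=c+(1+N)n+Uu$, so that
$$N=v-\beta\langle x,n\rangle-D(p+\langle a_1,n\rangle),\qquad U=-\beta\langle x,u\rangle-D\langle a_1,u\rangle.$$
Here
$$\langle x,n\rangle=1+v-\sin\theta-\cos\theta,\quad \langle x,u\rangle=\langle a_1,n\rangle=\sin\theta-\cos\theta,\quad \langle a_1,u\rangle=\cos\theta+\sin\theta.$$
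Using $v=o(\beta\theta)$, we obtain
$$N=(1+o(1))\beta\theta+(1+o(1))D-pD,\qquad U=(1+o(1))\beta-(1+o(1))D.\tag{3.5}$$
By (2.1), $T_k(x)-x=o(1)$, so $N$ and $U$ are $o(1)$. From $1+v^+=\sqrt{(1+N)^2+U^2}$ and $\tan(\theta^+-\theta)=U/(1+N)$, we get
$$N\le v^+\le N+U^2,\qquad U^2=o(\beta+D),\qquad \theta^+-\theta=(1+o(1))U.\tag{3.6}$$

*Step 2: the subarcs.* At the endpoint of $\Gamma$ with $v=0$, we have $p=0$. At the endpoint with $v=w_k$, we have $\varphi\le v$. There $p\ge1/\varphi'>2$, and (3.4) gives $\lambda=O(1)$, so that $pD=\lambda w_k=o(\beta\theta)$. At both endpoints, (3.5), (3.6) and (3.1) now yield
$$v^+\ge(1+o(1))\beta\theta>w_{k+1}.$$
At a point with $p=2$, on the other hand, $D\asymp\delta$ and $\beta=o(D)$. Hence $v^+=-(1+o(1))D<0$ there.

Traverse $\Gamma$ from $v=0$ to $v=w_k$. Consider the piece before the first point with $p=2$, and the piece after the last such point. By continuity, each contains a subarc on which $0\le v^+\le w_{k+1}$ and at whose endpoints $v^+$ takes the values $0$ and $w_{k+1}$. Call these subarcs $\Gamma_-$ and $\Gamma_+$, respectively. Then $p\le2$ on $\Gamma_-$ and $p\ge2$ on $\Gamma_+$.

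*Step 3: the displacement.* On both subarcs, $-U^2\le N\le w_{k+1}$. By (3.5) and (3.6), this gives
$$(p-1)D=o(\beta+D),\qquad \lambda v=pD\ge(1+o(1))\beta\theta.\tag{3.7}$$
Since $v\le w_k=o(\beta\theta)$, the second relation shows that $v>0$ and $\lambda\to\infty$.

On $\Gamma_-$, (3.4) gives $D\asymp\delta$, so $\beta=o(D)$. Then (3.7) forces $p\to1$. Hence
$$g\to(1,0),\qquad \theta-\theta^+\sim D\asymp\delta.$$
On $\Gamma_+$, we have $D\le(p-1)D=o(\beta+D)$, so $D=o(\beta)=o(\delta)$. Then (3.4) forces $p\to\infty$. Hence
$$g\to(0,1),\qquad \theta^+-\theta\sim\beta.$$
This proves (3.3).

*Step 4: the tangent vectors.* Near the two subarcs $f$ is $C^2$. Put $\Pi=\operatorname{diag}(0,1)$. By (2.2),
$$\nabla^2f=nn^{\mathsf T}+\frac v{1+v}uu^{\mathsf T}+(\varphi'^2+\varphi\varphi'')a_1a_1^{\mathsf T}=\Pi+o(1).$$
Differentiating (1.1), including its step size, gives the Jacobian
$$T_k'(x)=(1-\beta)I-\rho\,gg^{\mathsf T}-\lambda(I-2gg^{\mathsf T})\nabla^2f.$$
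By Step 3, $T_k'(x)=\lambda(\pm\Pi+o(1))$ on $\Gamma_\pm$. For large $k$, such a matrix maps nonzero vectors of $\mathcal V$ to nonzero vectors of $\mathcal V$. Thus $T_k(\Gamma_-)$ and $T_k(\Gamma_+)$ are $(k+1)$-crossings. □

We now choose between the two subarcs so as to follow the prescribed curve.

**Lemma 3.3.** *Assume Condition 3.2. Then $\{t_k\}$ is attained on $\mathcal P_\delta$ from uncountably many starting points.*

*Proof.* Given a $k$-crossing $\Gamma\subset B_k$, select $\Gamma_+$ if $\theta<t_k$ throughout $\Gamma$, and select $\Gamma_-$ otherwise. Fix $\varepsilon\in(0,\frac12]$ and put
$$M_k(x):=|\theta-t_k|-\varepsilon t_k=\max\{\theta-(1+\varepsilon)t_k,\ (1-\varepsilon)t_k-\theta\}.$$
We claim that there is an index $k(\varepsilon)$, independent of $\Gamma$, such that for $k\ge k(\varepsilon)$ every point $x$ of the selected subarc satisfies
$$M_{k+1}(T_k(x))\le\max\{0,\ M_k(x)-\varepsilon\beta_k/2\}.\tag{3.8}$$

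*Case 1: $\Gamma_+$ is selected.* For large $k$, (3.3) and (3.1) give $\theta^+\le t_k+2\beta_k\le(1+\varepsilon)t_{k+1}$. Also $\theta^+\ge\theta+(1-\varepsilon/2)\beta_k$ and $t_{k+1}\le t_k+\beta_k$, so
$$(1-\varepsilon)t_{k+1}-\theta^+\le(1-\varepsilon)t_k-\theta-\varepsilon\beta_k/2.$$

*Case 2: $\Gamma_-$ is selected.* Now $\theta\ge t_k-2w_k$ throughout $\Gamma$. For large $k$, (3.1)–(3.3) give $\theta^+\ge t_k-o(t_k)\ge(1-\varepsilon)t_{k+1}$. They also give $\theta^+\le\theta-2\Delta_k$, so
$$\theta^+-(1+\varepsilon)t_{k+1}\le\theta-(1+\varepsilon)t_k-\beta_k.$$
This proves (3.8).

Fix $k_0\ge k(\frac12)$ large enough, and let $\Gamma^{k_0}$ be any of the radial segments $\{\theta=\text{const}\}$ of $B_{k_0}$. It is a $k_0$-crossing. Define $\Gamma^{k+1}$ inductively as the image under $T_k$ of the selected subarc of $\Gamma^k$. By Lemma 3.2 and (3.8) with $\varepsilon=\frac12$, every $\Gamma^k$ is a $k$-crossing contained in $B_k$, so the induction continues forever.

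The points of $\Gamma^{k_0}$ whose successive images lie in the selected subarcs up to index $k$ form a nonempty compact set. These sets decrease with $k$, so they have a common point $x^{k_0}$. Its forward orbit satisfies (3.8) for every $\varepsilon\in(0,\frac12]$ and all large $k$. Since $\sum\beta_k=\infty$, it follows that $M_k(x^k)\le0$ for all large $k$. As $\varepsilon$ is arbitrary, (3.2) gives $\|x^k-z\|\sim t_k$.

The radial segments are disjoint, so there are uncountably many such points $x^{k_0}$. Discard those of the form $T_{k_0-1}\circ\dots\circ T_j(z)$ with $0\le j<k_0$, which are finite in number. By Lemma 3.1, each remaining point equals $T_{k_0-1}\circ\dots\circ T_0(x^0)$ for some $x^0$. The orbit of $x^0$ never meets $z$, so (1.1) never stops, and $e_k\sim t_k$. □

We can now characterize the convergence curves.

**Theorem 3.1.** *Let the parameters be admissible and let $\{t_k\}$ satisfy Condition 3.1. The following are equivalent.*

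(a) *$\{t_k\}$ is attained on some SCFP in real Hilbert spaces.*

(b) *$\{t_k\}$ satisfies (1.3).*

(c) *$\{t_k\}$ is attained on the planar problem $\mathcal P_\delta$ for some gauge $\delta$.*

*Proof.* Clearly (c) implies (a). Lemma 2.1 gives $e_{k+1}\le e_k+\beta_k$, so (a) implies (b) by Lemma 2.2(2).

Assume (b). By Lemma 2.2(1), replacing $t_k$ by the asymptotically equal $\hat t_k$ at most doubles $\Delta_k$, preserves Condition 3.1, and ensures $t_{k+1}\le t_k+\beta_k$. Make this replacement and define
$$\omega(s):=\sup\big\{\sqrt{\Delta_k/t_k}\ \big|\ t_k\le6s\big\},\qquad \tilde\omega(s):=\frac1s\int_s^{2s}\omega(r)\,dr.$$
Both functions are positive and nondecreasing. They tend to $0$ as $s\to0$, because $\Delta_k=o(t_k)$ and every $t_k$ is positive. Also, $\tilde\omega$ is continuous and $\tilde\omega\ge\omega$.

Choose a gauge with $\delta(s)=\int_0^s\tilde\omega(r)\,dr$ near $0$. For large $k$,
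$$\delta(t_k/3)\ge\frac{t_k}6\,\omega(t_k/6)\ge\frac16\sqrt{\Delta_kt_k},$$
so $\Delta_k=o(\delta(t_k/3))$. By (2.3) and Condition 3.1,
$$\varphi(3t_k)=o\big(t_k^{1+1/\sigma}\big)=o(\beta_kt_k).\tag{3.9}$$
Thus Condition 3.2 holds, and Lemma 3.3 gives (c). □

Fix once and for all a gauge with $\delta(s)=s/|\ln s|$ near $0$, and call the corresponding problem $\mathcal P_*$.

**Theorem 3.2.** *Let the parameters be admissible, and let $\{t_k\}$ satisfy Condition 3.1 and*
$$\beta_k+|t_{k+1}-t_k|=o\big(t_k/|\ln t_k|\big).\tag{3.10}$$
*If $\{t_k\}$ is attained on some SCFP, or equivalently satisfies (1.3), then it is attained on $\mathcal P_*$ from uncountably many starting points.*

*Proof.* Replace $t_k$ by $\hat t_k$ as above, which preserves (3.10). For the present gauge, (3.10) says that $\Delta_k=o(\delta(t_k/3))$. Estimate (3.9) holds for every gauge. Hence Lemma 3.3 applies. □

**Remark 3.1.** We comment on the three restrictions in Condition 3.1.

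(1) Lemma 2.1 gives $e_k+e_{k+1}\ge\beta_k$. An attained sequence with $t_{k+1}/t_k\to1$ therefore has $\liminf t_k/\beta_k\ge\frac12$. So the restriction $\beta_k=o(t_k)$ omits only curves that reach the fastest possible order along a subsequence.

(2) By (2.1), $e_{k+1}\ge(1-\beta_k-\rho_k/2)e_k-\beta_k$. Together with Lemma 2.1, this shows that a sequence with $\beta_k=o(t_k)$ which is attained for arbitrarily small constant values of $\rho_k$ must satisfy $t_{k+1}/t_k\to1$.

(3) We do not know whether the restriction $t_k=O(\beta_k^\sigma)$ in Theorem 3.1 can be weakened to $t_k\to0$. Lemma 3.3 does cover some much slower curves; see Example 4.4.

## 4. ILLUSTRATIONS

In this section $\rho_k=2$ and $\beta_k=1/(k+3)$. These are the parameters of the experiment in [6], with the index shifted so that (1.2) holds. Each sequence below is specified for large $k$, and its first terms may be any positive numbers.

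**Example 4.1** (all polynomial rates on one problem). Let $\kappa>0$ and $0<\alpha<1$. The sequence $t_k=\kappa k^{-\alpha}$ satisfies the hypotheses of Theorem 3.2. Hence $\mathcal P_*$ has a run with
$$\|x^k-z\|\sim\kappa k^{-\alpha}.$$
Neither the exponent nor the constant is determined by the problem. For the predetermined steps described in Section 1, at most one pair $(\kappa,\alpha)$ can occur on a given problem.

**Example 4.2** (repeated loss of accuracy). Let $0<\varepsilon<\frac12$ and
$$t_k=k^{-1+\varepsilon}+k^{-\varepsilon}\sin^2(k^\varepsilon).$$
Differentiation gives $t_{k+1}-t_k\le\varepsilon/k$ and $\Delta_k=O(1/k)$. By Lemma 2.2(2) and Theorem 3.2, this curve is attained on $\mathcal P_*$. Infinitely often, the error falls to order $k^{-1+\varepsilon}$ and then returns to order $k^{-\varepsilon}$ within $O(k^{1-\varepsilon})$ iterations.

**Example 4.3** (an exact threshold). For $\gamma>0$, let
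$$t_k=\frac{2+\sin(\gamma\sqrt k)}{\sqrt k},\qquad\text{so that}\qquad t_{k+1}-t_k=\frac{\gamma\cos(\gamma\sqrt k)}{2k}+O(k^{-3/2}).$$
If $\gamma\le2$, then Lemma 2.2(2) and Theorem 3.2 show that $\{t_k\}$ is attained on $\mathcal P_*$.

If $\gamma>2$, choose $h>0$ with $\sin h>2h/\gamma$. As $m\to\infty$, take integers $j<k$ with $\gamma\sqrt j=2\pi m+o(1)$ and $\gamma\sqrt k=2\pi m+h+o(1)$. Then
$$\frac{\hat t_k}{t_k}\le\frac{t_j+\sum_{i=j}^{k-1}\beta_i}{t_k}\longrightarrow\frac{2+2h/\gamma}{2+\sin h}<1.$$
By Theorem 3.1, this curve is attained on no problem in any Hilbert space.

**Example 4.4** (infinite variation of every order). Take a gauge with $\delta(s)=e^{-1/s}$ near $0$, and let
$$t_k=\frac{2+\sin\ln k}{(\ln\ln k)^2}.$$
Then $|t_{k+1}-t_k|=o(1/k)$ and $\delta(t_k/3)\ge\exp(-3(\ln\ln k)^2)$. For small $s$,
$$\varphi(s)\le\varphi(2s)e^{-s/\delta(2s)}\le\exp\big(-se^{1/(2s)}\big),$$
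so $\varphi(3t_k)$ decays faster than every power of $1/k$. Thus Condition 3.2 holds, and Lemma 3.3 gives a run on $\mathcal P_\delta$ with $e_k\sim t_k$.

For $k_m=\lceil\exp(\pi(m+\frac12))\rceil$, we have $|e_{k_{m+1}}-e_{k_m}|\sim2/(\ln m)^2$. Hence this single convergent orbit in the plane satisfies
$$\sum_m\|x^{k_{m+1}}-x^{k_m}\|^q=\infty\qquad\text{for every }q>0.$$
By contrast, for the ergodic averages of a linear nonexpansive operator on a Hilbert space, the corresponding sum with $q=2$ is always finite [9].
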